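# Capacity of Contrast-Limited Highlighted Maps for One-Scan Localization in a Random Corridor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A highlighted map improves Monte Carlo localization by changing only the shades of a likelihood field. This article determines how far such a change can go in a corridor model. The corridor is a ring of $e^{RL}$ independent random columns, and the position along it is the only unknown. The robot has one particle at each position and makes one scan of $L$ independent beams, whose noise law is strictly positive and varies continuously over the field of view. As $L\to\infty$, we find the threshold rate $R$ for successful localization over all maps with log-shades of size $o(\sqrt L)$. It is the maximum of a one-parameter family of convex programs, and it is attained by multiplying the log-shades by repeated exponential ramps. Maps with bounded log-shades have their own threshold, which can be smaller by an arbitrarily large factor. Between the two thresholds, the least failure probability with log-shades bounded by a large constant $B$ has order $1/\ln B$. Highlighting reaches the rate of the exact Bayes model if and only if the sensor's log odds ratios are all proportional to one exponential function of the beam position.

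**INDEX TERMS** Highlighted map, likelihood field, mismatched decoding, mobile robots, Monte Carlo localization.

## I. INTRODUCTION

A robot that does not know its pose must compare its measurements with many places on a map. Monte Carlo localization (MCL) often makes this comparison with a likelihood field, which costs one table lookup per beam [1].

This economy has two side effects. A beam without a return is ignored, although it carries information [2]. Also, a cell has the same shade whether it is seen from nearby or from far away, although the two readings may differ in reliability. Ray-based models [2] and learned measurement models [3] offer more freedom, but they change the online computation.

Yoshimura *et al.* [4] kept the computation and optimized the table, calling the result a highlighted map. They proved that their reinforcement learning method converges to a local optimum under technical assumptions, and they measured clear gains in accuracy. One of their maps even marked the absence of an object as a landmark.

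Their results raise a question: **how much of the performance of the exact sensor model can be recovered by reshading alone?** We measure performance by the length of the longest random corridor in which one scan locates the robot. The difficulty is that each shade is shared by all poses from which its cell is visible. The shades therefore cannot be optimized pose by pose.

Related theory concerns other questions. Localizability among random landmarks was studied in [5], and belief concentration under a given outdated map in [6]. For an unrestricted decoder, locating a noisy window in a designed sequence is possible up to the Shannon capacity [7, Theorem 5].

The closest methods come from mismatched decoding [8], [9]. The rates $C_{\rm pw}$ and $C(0)$ below are forms of the generalized mutual information and the LM rate, optimized over the metric. Our erasure of atypical windows plays the role of constant-composition coding. Proving a converse with an auxiliary channel is also a known idea [10]. In those works, however, a fixed metric is applied to the codeword symbols. A highlighted map has separate parameters at every cell, chosen after the whole environment is known, and this freedom leads to a different threshold.

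For the one-scan corridor model of Section II, we prove the following.

- We find the capacity of maps with log-shades of size $o(\sqrt L)$, and that of maps with bounded log-shades. Between them, the optimal failure probability has order $1/\ln B$ for a large fixed bound $B$.
- We characterize the sensors for which these capacities equal that of the exact model.
- If all beams have the same noise law, a bounded highlighted map reaches the capacity of the exact model. If missing returns are also informative, no rule that shades a cell from a neighborhood of fixed size does so.

Section II states the problem, and Section III gives the construction and the theorems. Section IV treats examples, and Section V concludes. The longer proofs are in the appendices.

*Notation:* For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is its norm. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$, and $\mathrm{MI}(Q)$ is the mutual information of a joint law $Q$, both in nats. Integrals are over $[0,1]$. Limits are taken as $L\to\infty$ unless stated otherwise.

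## II. PROBLEM FORMULATION

### A. CORRIDOR AND SENSOR

The corridor is a ring of $n$ columns, indexed by $i\in\mathbb Z_n$. Each column has $d\ge1$ grid cells and a shape $s_i$ in a finite set $\mathbb S$, with $|\mathbb S|\ge2$. A shape may represent a flat wall, a protrusion, or a door.

The heading and lateral position are known, so a pose is an element $x\in\mathbb Z_n$. Its *window* consists of the columns $x+1,\dots,x+L$. Beam $j$ observes column $x+j$ and gives a reading $y_j\in\mathbb Y:=\{\emptyset,1,\dots,d\}$. The reading is the cell that was hit, or $\emptyset$ if there is no return. We assume the following throughout.

**(A1)** The shapes are independent with a common law $p$, where $p(s)>0$ for all $s$.

**(A2)** Given the corridor and the pose $x$, the readings are independent, and $y_j$ has law $W_{j/L}(\cdot\mid s_{x+j})$. Each $W_t(y\mid s)$ is positive and continuous in $t\in[0,1]$.

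**(A3)** The length is $n=\lceil e^{RL}\rceil$ for a fixed rate $R>0$. The true pose $X$ is uniform and independent of the corridor.

Let $P_t(s,y):=p(s)W_t(y\mid s)$, and let $\mu_t$ be its $y$-marginal. For a given corridor, $\mathsf P_x$ denotes the law of the scan $\mathbf y=(y_1,\dots,y_L)$ at pose $x$. Its average over corridors is $\mu:=\bigotimes_j\mu_{j/L}$.

### B. HIGHLIGHTED MAP AND MONTE CARLO LOCALIZATION

In the measurement model of [4], a return in a cell of value $m^{(i,y)}$ contributes the factor $\kappa_2m^{(i,y)}+\kappa_3>0$, where $\kappa_2,\kappa_3$ are positive constants. A missing return contributes the factor one. We describe a map by its *log-shades*

$$w(i,y):=\ln(\kappa_2m^{(i,y)}+\kappa_3)\quad(y\ne\emptyset),\qquad w(i,\emptyset):=0,$$

and call $\|w\|_\infty$ its *contrast*. The likelihood of pose $x$ is $e^{V_x(\mathbf y)}$, with the score

$$V_x(\mathbf y):=\sum_{j=1}^Lw(x+j,y_j).\tag{1}$$

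MCL starts with one particle at each pose and performs one weighting and resampling step. If the true pose is $x$, the expected fraction of particles that end there is

$$J_x(w):=\mathsf E_{\mathsf P_x}\left[\frac{e^{V_x(\mathbf y)}}{\sum_{x'}e^{V_{x'}(\mathbf y)}}\right].\tag{2}$$

The objective function is $J(w):=n^{-1}\sum_xJ_x(w)$.

### C. CAPACITY PROBLEM

**Problem 1:** Determine the behavior, as $L\to\infty$, of the optimal failure probability

$$\varepsilon_L(B):=1-\mathsf E\Big[\max_{\|w\|_\infty\le B}J(w)\Big],\tag{3}$$

where the expectation is over the corridor.

The maximum is inside the expectation, so the map may depend on the corridor in any way. A lower bound on (3) thus applies to every training method that respects the contrast bound. The convergence theorem of [4] also assumes bounded shades.

For comparison, we say that a map has *radius $r$* if $w(i,\cdot)$ is the same function of $(s_{i-r},\dots,s_{i+r})$ for all $i$. A likelihood field whose blur is cut off at $r$ columns is an example.

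## III. CAPACITY OF HIGHLIGHTED MAPS

### A. REDUCTION TO CONVEX OPTIMIZATION

We compare the real sensor with less informative sensors that have the same marginals. Let $\mathbb D$ be the space of real $\mathbb S\times\mathbb Y$ matrices with zero row and column sums, and let $\Pi$ be the orthogonal projection onto $\mathbb D$.

Let $\mathbb A$ be the set of functions $\Delta:[0,1]\to\mathbb D$ that are continuous except for finitely many jumps in $(0,1)$, and for which the entries of $P_t-\Delta_t$ have a positive lower bound. Define

$$I(\Delta):=\int\mathrm{MI}(P_t-\Delta_t)\,dt.$$

This functional is convex, because the marginals are fixed. It is continuous under almost everywhere convergence, and it vanishes at $\Gamma_t:=P_t-p\otimes\mu_t$.

Let $\sigma_\alpha$ be the probability measure on $[0,1]$ with density proportional to $e^{\alpha t}$. Let $\sigma_{-\infty}$ and $\sigma_{+\infty}$ be the point masses at $0$ and $1$. We define

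$$C(\alpha):=\inf\Big\{I(\Delta):\Delta\in\mathbb A,\ \int\Delta_t\,d\sigma_\alpha=0\Big\},\qquad C^*:=\sup_\alpha C(\alpha).\tag{4}$$

**Lemma 1:** We have $C(\pm\infty)=0$, and the supremum in (4) is attained at a finite $\alpha$.

*Proof:* Take $\Delta=0$ on an end interval of length $\gamma$ and $\Delta=\Gamma$ elsewhere. This gives $C(\pm\infty)\le\gamma\ln|\mathbb S|$ for every small $\gamma>0$.

If $\Delta$ is feasible for $\alpha$, then $v:=\int\Delta\,d\sigma_{\alpha'}$ tends to zero as $\alpha'\to\alpha$, and $\Delta-v$ is eventually feasible for $\alpha'$. Hence the nonnegative function $C$ is upper semicontinuous on the compact interval $[-\infty,\infty]$. ∎

The next lemma supplies the basic shades.

**Lemma 2:** If $\alpha$ is finite and $0<R_2<C(\alpha)$, there is a matrix $f$ with $f(\cdot,\emptyset)=0$ such that

$$\int e^{\alpha t}\langle P_t,f\rangle\,dt=2,\qquad\int e^{\alpha t}\langle P_t-\Delta_t,f\rangle\,dt\le-2\tag{5}$$

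for all $\Delta\in\mathbb A$ with $I(\Delta)\le R_2$.

*Proof:* The matrices $v=\int\Delta\,d\sigma_\alpha$ with $I(\Delta)\le R_2$ form a nonempty bounded convex set. Suppose that $v\to0$ along a sequence. For fixed $\xi\in(0,1)$, the function $(1-\xi)(\Delta-v)$ is eventually feasible in (4), with value at most $\xi I(0)+R_2+o(1)$. For small $\xi$, this contradicts $R_2<C(\alpha)$.

The set is therefore strictly separated from zero. After scaling, we obtain $f$ with $\int e^{\alpha t}\langle\Delta_t,f\rangle dt\ge4$ whenever $I(\Delta)\le R_2$. Subtract $f(s,\emptyset)$ from each row $s$, and then subtract a common constant from all entries with $y\ne\emptyset$. Neither operation changes $\langle\Delta_t,f\rangle$. Choosing the constant to give the equality in (5) also gives the inequality. ∎

### B. METHOD OF GENERATING A RAMPED MAP

Suppose that $R<R_2<C(\alpha)$, and take $f$ from Lemma 2. The construction has two integer parameters, $K$ and $M$. Put $h:=\lfloor L/K\rfloor$, and divide the first $Kh$ beams into $K$ consecutive *blocks* of length $h$. A window is *typical* if, in every block, the frequency of each shape $s$ is within $1/K$ of $p(s)$.

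1) Cut the ring into segments of $ML$ columns, the last of which may be shorter. Let $u_i\in\{1,\dots,ML\}$ be the position of column $i$ in its segment. If $\alpha=0$, make no cuts and put $u_i=0$.

2) Set
$$w(i,y):=(R+1)\,e^{|\alpha|M}\,e^{\alpha u_i/L}f(s_i,y).\tag{6}$$

3) Erase every column of every window that is not typical or that crosses a cut. To *erase* column $i$ is to set $w(i,y):=-B_M$ for all $y\neq\emptyset$, where
$$B_M:=(R+1)e^{2|\alpha|M}\|f\|_\infty .$$

The resulting map has contrast at most $B_M$.

The ramp is useful because a shifted exponential is a multiple of itself. Every window inside a segment gives beam $j$ the relative weight $e^{\alpha j/L}$, although the map does not know where the robot is. The multiple differs from pose to pose, but this does no harm when the true score is positive and all other scores are nonpositive.

### C. THEORETICAL ANALYSIS

The first theorem shows that no other map of contrast $o(\sqrt L)$ supports a higher rate than these ramps. Its constants may depend on $p$, $W$, and $R$.

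**Theorem 1:** Under (A1)–(A3), the following statements hold.

1) If $R<C(0)$, there is a constant $B$ such that $\varepsilon_L(B)\to0$.

2) If $C(0)<R<C^*$, there are $c_1,c_2>0$ such that, for every sufficiently large constant $B$,
$$\frac{c_1}{\ln B}\le\liminf_{L\to\infty}\varepsilon_L(B)\le\limsup_{L\to\infty}\varepsilon_L(B)\le\frac{c_2}{\ln B}.\tag{7}$$

3) If $R>C^*$, there is $c_3>0$ such that $\liminf\varepsilon_L(B_L)\ge c_3$ for every sequence $B_L=o(\sqrt L)$.

*Proof:* Appendix A proves the upper bounds, and Appendix B proves the lower bounds. ∎

Thus $C(0)$ is the capacity with bounded contrast. Since $\varepsilon_L$ is nonincreasing in $B$, the capacity is $C^*$ whenever $B_L\to\infty$ and $B_L=o(\sqrt L)$.

The second theorem gives points of comparison. With $\bar P:=\int P_t\,dt$ and $\bar\mu:=\int\mu_t\,dt$, put

$$C_{\rm Bayes}:=I(0),\qquad C_{\rm pw}:=\sum_{y\ne\emptyset}\bar\mu(y)\,D\big(\bar P(\cdot\mid y)\,\|\,p\big).$$

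The subscript "pw" stands for pointwise shading. Statements 1) and 2) adapt standard random coding arguments [7]–[9].

**Theorem 2:** Under (A1)–(A3), the following statements hold.

1) If $R<C_{\rm Bayes}$, MCL with the exact likelihood has $\mathsf EJ\to1$. If $R>C_{\rm Bayes}$, the success probability of every estimator tends to zero.

2) If $R<C_{\rm pw}$, a radius-zero map of bounded contrast has $\mathsf EJ\to1$. If $R>C_{\rm pw}$, then $\mathsf E\sup J\to0$, where the supremum is over all radius-zero maps.

3) For fixed $r$, we have $\mathsf E\sup J\to0$ over all radius-$r$ maps if
$$R>C_{\rm Bayes}-\int\mu_t(\emptyset)^{2r+1}D\big(P_t(\cdot\mid\emptyset)\,\|\,p\big)\,dt.\tag{8}$$

*Proof:* The proof is given in Appendix C. ∎

The two theorems imply $C_{\rm pw}\le C(0)\le C^*\le C_{\rm Bayes}$. The last theorem decides when highlighting loses no rate. Define the log odds ratios

$$\lambda_t(s,s',y):=\ln\frac{W_t(y\mid s)\,W_t(\emptyset\mid s')}{W_t(\emptyset\mid s)\,W_t(y\mid s')}.$$

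**Theorem 3:** Under (A1) and (A2), $C^*=C_{\rm Bayes}$ if and only if there is $\alpha\in\mathbb R$ with $\lambda_t=e^{\alpha t}\lambda_0$ for all $t$. Moreover, $C(0)=C_{\rm Bayes}$ if and only if $\lambda_t$ does not depend on $t$.

*Proof:* Fix a finite $\alpha$. The equality $C(\alpha)=I(0)$ means that $\Delta=0$ solves the convex problem (4). Since $P_t$ is positive, this holds exactly when the directional derivative $-\int\langle\ln P_t,\Delta_t\rangle dt$ vanishes in all directions with $\int e^{\alpha t}\Delta_t\,dt=0$.

This condition is equivalent to $\Pi\ln P_t=e^{\alpha t}g$ for some $g\in\mathbb D$. Sufficiency is immediate. For necessity, use as a direction the residual of $\Pi\ln P_t$ after orthogonal projection onto the functions $e^{\alpha t}g$.

The kernel of $\Pi$ consists of the matrices $a(s)+b(y)$. This is also the kernel of the linear map that sends $\ln P_t$ to $\lambda_t$. Hence the condition is equivalent to $\lambda_t=e^{\alpha t}\lambda_0$. Lemma 1 completes the proof. ∎

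## IV. EXAMPLES

In both examples, a column is either flat or has a protrusion, and $\mathbb Y=\{\emptyset,1\}$. A correct reading is a return from a protrusion or no return from a flat column.

### A. ABSENCE OF AN OBJECT AS A LANDMARK

Let flat columns have a small probability $\theta$, and let every beam be wrong with probability $\delta\in(0,1/2)$. This imitates the corridor in [4] whose landmark is a gap in a row of protrusions.

Theorem 3 gives $C(0)=C_{\rm Bayes}$. A bounded highlighted map therefore reaches the rate of the exact model, although (1) has no term for a missing return. By (8), every fixed radius gives a strictly smaller rate. As $\delta\to0$,

$$C_{\rm pw}\to(1-\theta)\ln\frac1{1-\theta}\le\theta,\qquad C(0)\to\theta\ln\frac1\theta+(1-\theta)\ln\frac1{1-\theta}.$$

The limiting gain over pointwise shading is at least a factor $\ln(1/\theta)$. It grows without bound as the corridor becomes more monotonous.

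### B. RANGE-DEPENDENT NOISE

Let the two shapes be equally likely. Let the beam at $t$ be correct with probability $(1+q(t))/2$, where $q$ is continuous and $0<q<1$. Put $\bar q:=\int q\,dt$ and

$$\Phi(v):=\tfrac12\big[(1+v)\ln(1+v)+(1-v)\ln(1-v)\big].$$

A perturbation replaces $q$ by another function $v$ with values in $(-1,1)$. Thus (4) minimizes $\int\Phi(v)\,dt$ subject to $\int v\,d\sigma_\alpha=\int q\,d\sigma_\alpha$. Direct calculation and Jensen's inequality give

$$C_{\rm pw}=\tfrac12\Phi(\bar q),\qquad C(0)=\Phi(\bar q),\qquad C_{\rm Bayes}=\int\Phi(q)\,dt.$$

Bounded highlighting doubles the rate, so it squares the admissible corridor length to exponential order. The value of ramps depends on the field of view.

*Forward-looking sensor.* Let $q(t)=\tanh(\beta e^{-at})$ with $\beta>0$ and $a\ge1$. The nonzero log odds ratios are $\pm4\beta e^{-at}$, so $C^*=C_{\rm Bayes}\ge\Phi(\tanh(\beta/e))/a$. On the other hand, $\bar q\le\beta/a$ gives $C(0)=O(a^{-2})$. Hence $C^*/C(0)\to\infty$ as $a\to\infty$.

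*Two-sided sensor.* Let $q$ be a nonconstant, nonincreasing function of $|t-1/2|$. Since $\cosh(\alpha(t-1/2))$ is nondecreasing in $|t-1/2|$, Chebyshev's integral inequality gives $\int q\,d\sigma_\alpha\le\bar q$. Taking $v$ constant shows that $C(\alpha)\le\Phi(\bar q)$. Hence $C^*=C(0)<C_{\rm Bayes}$, and no map of contrast $o(\sqrt L)$ closes the gap.

## V. CONCLUSION

For one-scan localization in a random corridor, we found the capacity of highlighted maps with contrast $o(\sqrt L)$. In terms of rate, reshading can make up for ignored missing returns. It fully compensates for range-dependent noise only when the log odds ratios are exponential in the beam position. Rates above $C(0)$ are expensive: by (7), a failure probability $\varepsilon$ needs a ratio of shades that is doubly exponential in $1/\varepsilon$.

The results are asymptotic in $L$. The lower bounds of Theorem 1 do not cover contrast of order $\sqrt L$ or larger. Unknown heading, correlated beams, and tracking with few particles are also outside the model.

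## APPENDIX A
## PROOF OF THE UPPER BOUNDS IN THEOREM 1

The appendices use three standard facts.

**(F1)** Let $Z$ be a function of $k$ independent variables, each of which can change it by at most $b$. Then $\operatorname{Var}Z\le kb^2/4$ and $\Pr(|Z-\mathsf EZ|\ge u)\le2e^{-2u^2/(kb^2)}$ [11].

**(F2)** Half-spaces cut at most $(k+1)^{l+1}$ different subsets from $k$ points of $\mathbb R^l$ [12].

**(F3)** For $h$ fixed readings and $h$ independent shapes with law $p$, the probability that their joint empirical law equals $T$ is at most $e^{-h\,\mathrm{MI}(T)}$ [13].

Fix $R<R_1<R_2<C(\alpha)$, take $f$ from Lemma 2, and put

$$G_x:=\sum_{j=1}^Le^{\alpha j/L}f(s_{x+j},y_j).$$

Call a scan *typical* if, in every block, the frequency of each reading $y$ is within $1/K$ of the block average of $\mu_{j/L}(y)$. By (F1), a given window or the scan is atypical with probability exponentially small in $L$. The *$k$th interval* means $((k-1)/K,k/K]$, with $0$ added when $k=1$.

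*Step 1: a deterministic bound.* Let the window of $x$ and the scan be typical, and let $T_1,\dots,T_K$ be their joint empirical laws in the blocks. We claim that, for large $K$ and then large $L$,

$$\frac1K\sum_k\mathrm{MI}(T_k)\le R_1\quad\Longrightarrow\quad G_x\le0.\tag{9}$$

Let $T_k^\times$ be the product of the marginals of $T_k$. For $t$ in the $k$th interval, set

$$Q_t:=p\otimes\mu_t+(1-\xi)(T_k-T_k^\times).$$

This matrix has the marginals of $P_t$. By typicality and (A2), its distance from $(1-\xi)T_k+\xi\,p\otimes\mu_t$ tends to zero as $K\to\infty$, uniformly for $L\ge K^2$.

Choose $\xi>0$ small and then $K$ large. The entries of $Q_t$ then have a positive lower bound, and $Q_t$ is as close to $T_k$ as we wish. Hence $\Delta:=P-Q$ belongs to $\mathbb A$, and $I(\Delta)\le R_2$ by uniform continuity of $\mathrm{MI}$. For large $L$, we also have $|G_x/L-\int e^{\alpha t}\langle Q_t,f\rangle dt|\le1$. Now (5) gives (9).

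*Step 2: poses whose windows are disjoint from the true window.* Such a window is independent of the scan. There are polynomially many tuples $(T_k)$. By (9) and (F3), given a typical scan, the probability that some such pose has a typical window and $G_x>0$ is at most $nL^{O(1)}e^{-hKR_1}$. This tends to zero.

*Step 3: overlapping windows.* Fewer than $2L$ other poses $x\ne X$ remain. For each of them, the pair $(s_{x+j},y_j)$ has law $p\otimes\mu_{j/L}$. Thus (5) with $\Delta=\Gamma$ gives $\mathsf EG_x\le-2L+o(L)$.

Given $X$, regard the pairs $(s_{X+j},y_j)$ and the other shapes in the window of $x$ as independent variables. Each affects at most two terms of $G_x$. By (F1), all these poses have $G_x\le0$ with probability tending to one. Similarly, the equality in (5) gives $G_X\ge L$ with probability tending to one.

*Step 4: the map.* For a window inside a segment, (6) gives the score $\Lambda_xG_x$ with $\Lambda_x\ge R+1$. Erasure can only lower a score, and a fully erased window has score at most zero. Hence, with probability tending to one, $V_x\le0$ for all $x\ne X$.

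Each cut causes erasures in at most $3L$ windows, and each atypical window causes erasures in at most $2L$. The true window is therefore untouched with probability at least $1-3/M-o(1)$. If it is untouched and $G_X\ge L$, then $V_X\ge(R+1)L$. On these events the ratio in (2) is at least $1-ne^{-(R+1)L}\to1$. Thus

$$\limsup\varepsilon_L(B_M)\le3/M.$$

For $\alpha=0$ there are no cuts and the term $3/M$ is absent, which proves statement 1). For $\alpha\ne0$, the largest $M$ with $B_M\le B$ gives the upper bound in (7). ∎

## APPENDIX B
## PROOF OF THE LOWER BOUNDS IN THEOREM 1

We show that successful localization forces a summary of the window into a cone, and that the summaries of many successive windows cannot all lie in that cone. Fix $R_1<R$ and put $c:=(R-R_1)/7$. There are two cases:

- *Case 1:* $R_1>C(0)$, for statement 2).
- *Case 2:* $R_1>C^*$, for statement 3).

Let $\mathbb A_K$ consist of the $\Delta\in\mathbb A$ that are constant on each of the $K$ intervals and have $I(\Delta)<R_1$. We regard it as an open subset of $\mathbb D^K$. For $\psi\in\mathbb D^K$, write

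$$\langle\Delta,\psi\rangle:=\sum_k\langle\Delta_{k/K},\psi_k\rangle,\quad\psi^+:=(\psi_2,\dots,\psi_K),\quad\psi^-:=(\psi_1,\dots,\psi_{K-1}).$$

Given a corridor and a map, define

$$\phi_i:=\Pi\left[\frac1{p(s)}\sum_{j=1}^h\mathbf 1\{s_{i+j}=s\}\,w(i+j,y)\right]_{s,y},\qquad\psi(x):=(\phi_x,\phi_{x+h},\dots,\phi_{x+(K-1)h}).$$

Because overlapping windows share their shades,

$$\psi(x)^+=\psi(x+h)^-.\tag{10}$$

**Lemma 3:** Fix $\Delta\in\mathbb A_K$, $\eta>0$, and $B_L=o(\sqrt L)$. With probability tending to one over the corridor, every map of contrast at most $B_L$ has at most $\eta n$ poses with both $J_x\ge1/2$ and $\langle\Delta,\psi(x)\rangle<cL$.

*Proof:* Define an auxiliary sensor by giving beam $j$ of block $k$ the joint law $P_{j/L}-\Delta_{k/K}$. This is positive for large $L$. The fewer than $K$ remaining beams are unchanged. Let $\mathsf Q_x$ be the resulting law of the scan at $x$. Its average over corridors is $\mu$, and

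$$\mathsf E_{\mathsf P_x}V_x-\mathsf E_{\mathsf Q_x}V_x=\langle\Delta,\psi(x)\rangle.\tag{11}$$

Put $\nu_P:=n^{-1}\sum_x\mathsf P_x$, $\nu_Q:=n^{-1}\sum_x\mathsf Q_x$, and $n':=\lceil e^{(R_1+2c)L}\rceil$. A *threshold set* is a set of scans of the form $\{\mathbf y:\sum_jv_j(y_j)\ge u\}$. With probability tending to one, the corridor has two properties that do not involve the map.

**(B1)** $n^{-1}\sum_x\mathsf Q_x\{\mathbf y:\mathsf Q_x(\mathbf y)>e^{R_1L}\mu(\mathbf y)\}\le L^{-1/2}$.

**(B2)** For every union $U$ of $n'$ threshold sets, both $\nu_P(U)$ and $\nu_Q(U)$ are within $1/L$ of $\mu(U)$.

For (B1), let the corridor be random and draw $\mathbf y$ from $\mathsf Q_x$. Then $\ln(\mathsf Q_x(\mathbf y)/\mu(\mathbf y))$ is a sum of bounded independent terms with mean $LI(\Delta)+o(L)$. It exceeds $R_1L$ with probability $O(1/L)$, and Markov's inequality applies.

For (B2), one shape changes $\nu_P(U)$ or $\nu_Q(U)$ by at most $L/n$. By (F1), a fixed $U$ fails with probability at most $4e^{-2n/L^4}$. Encoding scans as indicator vectors in $\mathbb R^{L|\mathbb Y|}$ and using (F2), we find at most $e^{O(L^2n')}$ sets $U$. Since $L^2n'=o(n/L^4)$, a union bound suffices.

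Fix such a corridor. Suppose that some map has a set $A$ of more than $\eta n$ poses with the two stated properties. All $o(1)$ terms below are uniform in the corridor and the map. Let $\tau$ be a median of $\mathsf E_{\mathsf P_x}V_x$ over $A$. Let $A^+$ and $A^-$ be the subsets on which this mean is at least $\tau$ and at most $\tau$, respectively. Each has at least $\eta n/2$ elements. We show that the poses of $A^+$ overwhelm some pose of $A^-$.

Put $u:=\tau-2cL$. Under either sensor, $\operatorname{Var}V_x\le LB_L^2=o(L^2)$. Hence (11) gives $\mathsf Q_x(V_x\ge u)=1-o(1)$ for $x\in A^+$. Let $\pi(\mathbf y,u)$ be the fraction of $x\in A^+$ with $V_x(\mathbf y)\ge u$, and let

$$Y_0:=\{\mathbf y:\pi(\mathbf y,u)\ge e^{-(R_1+c)L}\}.$$

By (B1),

$$\frac1n\sum_{x\in A^+}\mathsf Q_x(V_x\ge u,\ \mathbf y\notin Y_0)\le L^{-1/2}+e^{R_1L}\sum_{\mathbf y\notin Y_0}\mu(\mathbf y)\pi(\mathbf y,u)\le L^{-1/2}+e^{-cL}.$$

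It follows that $\nu_Q(Y_0)\ge\eta/2-o(1)$.

Draw $n'$ poses independently and uniformly from $A^+$, and let $Z(\mathbf y)$ be the largest of their scores. Except with probability $|\mathbb Y|^L\exp(-e^{cL})=o(1)$, the sample satisfies $Z\ge u$ on all of $Y_0$. For such a sample, (B2) gives $\mu(Z\ge u)\ge\eta/3$.

By (F1), the variance of $Z$ under $\mu$ is at most $LB_L^2=o(L^2)$. Thus $\mathsf E_\mu Z\ge u-o(L)$ and $\mu(Z\ge u-cL)=1-o(1)$. A second use of (B2) gives $\nu_P(Z\ge u-cL)=1-o(1)$. Averaging over the sample yields

$$\mathsf E_{\nu_P}\min\{1,\ n'\pi(\mathbf y,u-cL)\}=1-o(1).$$

Therefore $\pi(\mathbf y,u-cL)\ge1/(2n')$ with $\nu_P$-probability $1-o(1)$. For these scans,

$$\sum_{x'}e^{V_{x'}(\mathbf y)}\ge\frac{\eta n}{4n'}\,e^{\tau-3cL}\ge e^{\tau+2cL-O(1)}.\tag{12}$$

Since $|A^-|\ge\eta n/2$, there is $x\in A^-$ for which (12) has $\mathsf P_x$-probability $1-o(1)$. Also, $V_x\le\tau+cL$ with $\mathsf P_x$-probability $1-o(1)$. Hence $J_x=o(1)$, a contradiction. ∎

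Call a nonzero $\psi\in\mathbb D^K$ *geometric* if $(1-\theta)\psi^+=\theta\psi^-$ for some $\theta\in[0,1]$, and *constant* if this holds with $\theta=1/2$.

**Lemma 4:** There are $K\ge2$ and a finite set $\mathbb F\subset\mathbb A_K$ spanning $\mathbb D^K$ such that the cone

$$\mathbb K:=\{\psi:\langle\Delta,\psi\rangle\ge0\text{ for all }\Delta\in\mathbb F\}$$

contains no constant vector in Case 1, and no geometric vector in Case 2.

*Proof:* Up to a positive factor, a geometric vector has entries $\psi_k=\sigma_\alpha(k\text{th interval})\,g$, where $\alpha\in[-\infty,\infty]$, $g\in\mathbb D$, and $\|g\|=1$. Then $\langle\Delta,\psi\rangle=\int\langle\Delta_t,g\rangle d\sigma_\alpha$. Constant vectors have $\alpha=0$. In either case, the pairs $(\alpha,g)$ to be excluded form a compact set on which $C(\alpha)<R_1$.

Fix such a pair. Take a feasible $\Delta$ in (4) with $I(\Delta)<R_1$, and replace it by $\Delta-\xi g$ for small $\xi>0$. Then $\Delta\in\mathbb A$ and

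$$I(\Delta)<R_1,\qquad\int\langle\Delta_t,g\rangle\,d\sigma_\alpha<0.$$

These properties persist if, on each interval, we replace $\Delta$ by its value at the right endpoint, with $K$ a large power of two. The last inequality then also holds in a neighborhood of $(\alpha,g)$.

By compactness, finitely many such step functions suffice. They all belong to $\mathbb A_K$ for the largest $K$ used. Since $\mathbb A_K$ is open, we can add elements to obtain a spanning set. ∎

Call a pose *good* if $\langle\Delta,\psi(x)\rangle\ge cL$ for all $\Delta\in\mathbb F$. The next lemma is in the spirit of Perron–Frobenius theory for cones. Its last step uses the quadratic penalty familiar from proofs of maximum principles.

**Lemma 5:** There is an integer $N$, independent of $L$ and the corridor, such that the poses $x,x+h,\dots,x+2Nh$ are never all good. In Case 1, $N=O(\ln B)$ works for all maps of contrast at most $B$, where $B\ge2$. In Case 2, one $N$ works for all maps.

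*Proof:* Suppose that all these poses are good. The norm $\ell(\psi):=\sum_{\Delta\in\mathbb F}|\langle\Delta,\psi\rangle|$ is additive on $\mathbb K$. Put $\omega_l:=\psi(x+lh)$ and $a_l:=\ell(\omega_l)\ge cL$.

By Lemma 4 and compactness, there is $\kappa>0$ such that

$$\|\psi^+-\rho\psi^-\|\ge\kappa(1+\rho)\ell(\psi)\qquad(\psi\in\mathbb K).$$

This holds for $\rho=1$ in Case 1 and for all $\rho>0$ in Case 2. Apply it to $\psi=\sum_{l=u}^v\rho^{-l}\omega_l$. By (10), the difference telescopes to $\rho^{-v}\omega_v^+-\rho^{1-u}\omega_u^-$. Hence, for a constant $H\ge1$ that depends only on $\mathbb F$,

$$(1+\rho)\sum_{l=u}^v\rho^{-l}a_l\le H\big(\rho^{1-u}a_u+\rho^{-v}a_v\big).\tag{13}$$

For a center $l_0$, put $b_k:=\rho^{-k}a_{l_0+k}/a_{l_0}$ and $S_m:=\sum_{|k|\le m}b_k$. For $m\ge1$ with $[l_0-m,l_0+m]\subset[0,2N]$, (13) gives

$$S_m\le H(b_{-m}+b_m)=H(S_m-S_{m-1}).$$

Thus $S_m\ge(1+1/H)S_{m-1}$. Since $S_0=1$,

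$$b_{-m}+b_m\ge H^{-1}(1+1/H)^m.\tag{14}$$

*Case 1.* Take $\rho=1$ and $l_0=m=N$. Since $cL\le a_l=O(BL)$, the left side of (14) is $O(B)$. This is impossible when $N$ is a sufficiently large multiple of $\ln B$.

*Case 2.* Take $v=u+1$ and $\rho^2=a_{u+1}/a_u$ in (13). This gives $(1+\rho)^2\le2H\rho$, so

$$|\ln a_{u+1}-\ln a_u|\le H':=2\ln(2H).$$

Choose $m$ with $(1+1/H)^m>2eH$, and put $N:=\lceil H'm^2\rceil+m$. Let $l_0$ maximize $\ln a_l-(l-N)^2/m^2$ over $0\le l\le2N$. Comparison with $l=N$ gives $|l_0-N|\le H'm^2$, so (14) applies at $l_0$.

For $\rho:=\exp(2(l_0-N)/m^2)$, maximality gives $b_k\le e^{k^2/m^2}$. Hence $b_{-m}+b_m\le2e$, which contradicts (14). ∎

Averaging Lemma 5 over $x$ shows that at least $n/(2N+1)$ poses are not good. Apply Lemma 3 to each element of $\mathbb F$. With probability tending to one, for every admissible map, all but $|\mathbb F|\eta n$ of these poses have $J_x<1/2$. Since $\eta$ is arbitrary,

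$$\liminf\varepsilon_L\ge\frac1{2(2N+1)}.$$

This is the lower bound in (7) in Case 1, and statement 3) in Case 2. ∎

## APPENDIX C
## PROOF OF THEOREM 2

*Success below the thresholds.* Put $\iota_t(s,y):=\ln[P_t(s\mid y)/p(s)]$. The exact likelihood is equivalent to the score $\sum_j\iota_{j/L}(s_{x+j},y_j)$. For statement 2), use $w(i,y):=\ln[\bar P(s_i\mid y)/p(s_i)]$ for $y\ne\emptyset$. The true score divided by $L$ tends in probability to $C_{\rm Bayes}$ or $C_{\rm pw}$, respectively.

In both cases, the exponential of each term has mean one when the reading is fixed and the shape has law $p$. Fix $\delta>0$. By Markov's inequality, the windows disjoint from the true one have total likelihood at most $e^{(R+\delta)L}$ with probability tending to one.

Every other wrong pose has a nonpositive mean score, by Jensen's inequality. As in Step 3 of Appendix A, all these scores are at most $\delta L$ with probability tending to one. Taking $\delta$ small proves both success statements.

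*Failure above $C_{\rm Bayes}$.* Take $C_{\rm Bayes}<R'<R$, and split the scans according to whether $\mathsf P_x(\mathbf y)\le e^{R'L}\mu(\mathbf y)$. The success probability of any estimator is then at most

$$\Pr\Big(\sum_j\iota_{j/L}(s_{X+j},y_j)>R'L\Big)+\frac{e^{R'L}}n\to0.$$

*Failure at radius $r$.* For each pattern of $2r+1$ shapes and each $y\ne\emptyset$, count the beams $j$ that have reading $y$ and that pattern centered at $x+j$. Call this table $T_x$. It takes polynomially many values, and poses with equal tables have equal scores under every radius-$r$ map.

Given the scan and $T_X$, let $\pi$ be the probability that an independent stretch of $L+2r$ columns produces $T_X$. It suffices to find $R'<R$ such that $\pi\ge e^{-R'L}$ with probability tending to one. Indeed, the ring contains $\lfloor n/(L+2r)\rfloor-1$ such stretches, disjoint from one another and from the true one. The number of poses with table $T_X$ then tends to infinity in probability. Its reciprocal bounds the ratio in (2) for all radius-$r$ maps at once.

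For $r=0$, $\pi$ is a product of multinomial probabilities, one for each $y\ne\emptyset$. Stirling's formula and the law of large numbers give $-L^{-1}\ln\pi\to C_{\rm pw}$ in probability. This proves statement 2).

For general $r$, call a column of the true stretch *visible* if it lies within distance $r$ of a return. Given the scan, $T_X$ depends only on the visible shapes. Their posterior law has density $e^\Sigma$ relative to their prior law, where $\Sigma$ is the sum of $\iota_{j/L}(s_{X+j},y_j)$ over the visible $j\in\{1,\dots,L\}$.

A column away from the ends is invisible exactly when $2r+1$ consecutive readings equal $\emptyset$. Hence $\mathsf E\Sigma/L$ tends to the right side of (8), which we call $C_r$. The terms of $\Sigma$ are bounded and have finite-range dependence, so $\Sigma/L\to C_r$ in probability. Summing over the possible tables gives

$$\Pr\big(\Sigma\le(C_r+\delta)L,\ \pi<e^{-(C_r+2\delta)L}\big)\le L^{O(1)}e^{-\delta L}.$$

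Taking $R'=C_r+2\delta<R$ proves statement 3). ∎
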